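\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}
\title[Sojourn variances and Hoeffding's inequality]{Sojourn variances and Hoeffding's inequality for unbounded functions of a Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

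\begin{abstract}
We determine which integrable functions of a stationary Markov process with c\`adl\`ag paths satisfy Hoeffding's inequality in its $L^2$ form, that is, with a Gaussian bound on the $L^2$ norm of the Feynman--Kac semigroup. The condition involves second moments only: the variance accumulated per unit time during the sojourns in any set must be at most a constant times the stationary measure of that set. The best constants agree up to universal factors, and no reversibility or mixing is assumed. For reversible processes the same condition characterizes the ordinary two-sided Hoeffding inequality and gives its best constant within a factor of $9$. For positive recurrent one-dimensional diffusions it becomes an explicit condition of bounded mean oscillation in terms of scale and speed. The Jacobi diffusion and a finite interval analogue of the Ornstein--Uhlenbeck process serve as examples.
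\end{abstract}

\maketitle

\section{Introduction and main results}

The inequality of \cite{H63} gives Gaussian tails for averages of bounded independent random variables. For a Markov process $X$ with stationary distribution $\pi$, its counterpart is a bound of the form
\begin{equation}\label{eq:H}
\PP_\pi\left(\left|\frac1t\int_0^t f(X_s)\,ds-\pi(f)\right|\geq\varepsilon\right)\leq 2\exp\left\{-\frac{t\varepsilon^2}{2H}\right\},\qquad t,\varepsilon>0.
\end{equation}
Bounds of this type, valid from every starting point, were obtained for bounded $f$ by \cite{GO02} for uniformly ergodic chains and by \cite{CL19} for uniformly ergodic diffusions. The latter authors leave open the case of unbounded $f$ (their Remark 1.1). They also point out that their bound for an occupation time ignores the size of the set. Both points lead to the same question: for which $f$ does Hoeffding's inequality hold, and with what constant?

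Earlier work gives partial answers. For reversible processes, \cite{Wu00}, \cite{GLWY09} and \cite{GGW14} reduce \eqref{eq:H} to the inequality
\begin{equation}\label{eq:form}
\pi(fh^2)^2\leq 2H\,\pi(h^2)\,\cE(h)\qquad\text{for all bounded $h$ of finite energy},
\end{equation}
where $\cE$ is the Dirichlet form and $\pi(f)=0$. This is a bound, at every coupling constant, on the ground state energy of a Schr\"odinger operator with a sign-changing potential. For the Laplacian on $\mathbb R^n$, \citet[Theorem V]{MV05} proved that it holds exactly when $f$ is the divergence of a vector field of bounded mean oscillation (BMO). For more general processes there are many sufficient conditions for Gaussian or Bernstein-type tails. They rest on functional inequalities and Lyapunov functions \citep{L01,CG08,GGW14}, or on martingale decompositions \citep{P18}. For non-reversible processes they rest on hypocoercivity \citep{BR19}, a singular value gap \citep{HL24} or resolvent estimates \citep{Z26}. There are also characterizations for whole classes of bounded observables, by the Poincar\'e inequality \citep{GLWY09} and by geometric ergodicity \citep{DG15}.

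In this paper we give a criterion for an individual function, bounded or not, which needs no structural assumption on the process and involves only variances. Its closest probabilistic relative is the John--Nirenberg inequality for processes, see \cite{DM82} and \cite{Le22}, which turns a moment bound that is \emph{uniform in the starting point} into Gaussian tails. Such uniformity already fails for $f(x)=x$ and the Ornstein--Uhlenbeck process. Our hypothesis concerns stationary averages only. The main difficulty is to extract exponential moments from it when no symmetric Dirichlet form is available.

We first fix notation. Let $X=(X_t)_{t\geq0}$ be a time-homogeneous Markov process with c\`adl\`ag paths in a Polish space $S$, with laws $\PP_x$ that are Borel in $x$, and with a stationary distribution $\pi$. The Markov property is understood with respect to a filtration $(\cF_t)$ that satisfies the usual conditions under $\PP_\pi$. We write $\|\cdot\|_2$ for the norm of $L^2(\pi)$ and for the corresponding operator norm. Throughout, $f\in L^1(\pi)$ is centred, so that $\pi(f)=0$, and
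$$A_t:=\int_0^tf(X_s)\,ds,\qquad A(I):=\int_If(X_s)\,ds,\qquad P_t^{\theta f}\psi(x):=\E_x\big[e^{\theta A_t}\psi(X_t)\big].$$
The letter $C$ denotes a universal constant, which may change from line to line.

Given a Borel set $D$, a \emph{sojourn} in $D$ during $(0,t)$ is a maximal open interval $I\subseteq(0,t)$ such that $X_s\in D$ for Lebesgue-almost every $s\in I$. Summing over these sojourns, we define
\begin{equation}\label{eq:K}
V_t(D):=\E_\pi\sum_IA(I)^2,\qquad K(f):=\sup_{t>0,\ \pi(D)>0}\frac{V_t(D)}{t\,\pi(D)}.
\end{equation}
We call $K(f)$ the \emph{sojourn variance} of $f$. For $D=S$ the ratio is $\operatorname{Var}_\pi(A_t)/t$. Our main result is the following.

\begin{theorem}\label{thm:main}
For $X$ and $f$ as above, the following statements are equivalent.
\begin{enumerate}
\item\label{it:K} $K(f)<\infty$.
\item\label{it:FK} There is $H<\infty$ such that $\|P_t^{\theta f}\|_2\leq3e^{H\theta^2t/2}$ for all $\theta\in\mathbb R$ and $t>0$.
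\item\label{it:loc} There is $H<\infty$ such that, for all Borel sets $B$ and all $t,\varepsilon>0$,
$$\PP_\pi\left(X_0\in B,\ X_t\in B,\ \left|\frac1t\int_0^tf(X_s)\,ds\right|\geq\varepsilon\right)\leq2\pi(B)\exp\left\{-\frac{t\varepsilon^2}{2H}\right\}.$$
\item\label{it:four} There is $H<\infty$ such that $\E_\pi[A_t^4;\,X_0\in B,\,X_t\in B]\leq H^2t^2\pi(B)$ for all Borel sets $B$ and all $t>0$.
\end{enumerate}
In each of \eqref{it:FK}--\eqref{it:four} the best constant lies between $K(f)/C$ and $CK(f)$. Moreover, for every initial distribution $\nu\ll\pi$ and all $t,\varepsilon>0$,
\begin{equation}\label{eq:max}
\PP_\nu\left(\sup_{s\leq t}|A_s|\geq t\varepsilon\right)\leq3\left\|\frac{d\nu}{d\pi}\right\|_2\exp\left\{-\frac{t\varepsilon^2}{CK(f)}\right\}.
\end{equation}
\end{theorem}

\begin{rk}[On the form of the inequality]
Item \eqref{it:loc} with $B=S$ is \eqref{eq:H}. In the other direction, item \eqref{it:loc} follows from any Hoeffding inequality that is uniform in the starting point. For reversible processes, item \eqref{it:loc} and \eqref{eq:H} are equivalent by Theorem \ref{thm:rev} below.

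In general they are not. Let $X$ be the deterministic shift on the space of continuous functions on $\mathbb R$, let $\pi$ be the law of a stationary Ornstein--Uhlenbeck process, and let $f(x)=x(0)$. Then $A_t$ is Gaussian with variance $O(t)$, so \eqref{eq:H} holds. Now take for $B$ the union of $\{|A_t|\geq t\varepsilon\}$ and its image under the shift by $t$. Item \eqref{it:loc} would give $1\leq4e^{-t\varepsilon^2/2H}$ for all $\varepsilon$, which is false.
\end{rk}

\begin{rk}[On the link with the deviation kernel]
Define the killed semigroup and its resolvent by
$$P_s^D\psi(x):=\E_x\big[\psi(X_s);\ X\in D\text{ a.e. on }(0,s)\big],\qquad G^D_\alpha:=\int_0^\infty e^{-\alpha s}P_s^D\,ds.$$
For $f\in L^2(\pi)$, expanding the squares in \eqref{eq:K} gives
\begin{equation}\label{eq:green}
V_t(D)=2\int_0^t(t-s)\,\pi(fP_s^Df)\,ds,\qquad \alpha^2\int_0^\infty e^{-\alpha t}V_t(D)\,dt=2\pi(fG_\alpha^Df).
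\end{equation}
Cutting $(0,t)$ at $s$ splits at most one sojourn, so $V_t\leq2V_s+2V_{t-s}$ and hence $V_t\leq\frac4t\int_0^tV_s\,ds$. Taking $\alpha=1/t$ for the first inequality, we obtain
$$\frac{K(f)}{4e}\leq\sup_{\alpha>0,\ \pi(D)>0}\frac{2\pi(fG_\alpha^Df)}{\pi(D)}\leq K(f).$$
The deviation kernel used by \cite{CL19} corresponds to $D=S$ and $\alpha\downarrow0$. Theorem \ref{thm:main} replaces its operator norm by the quadratic forms of all its killed versions.
\end{rk}

The universal constants in Theorem \ref{thm:main} are large. For reversible processes a different argument gives much better ones. In that case we write
\begin{equation}\label{eq:dir}
\cE(\varphi):=\lim_{s\downarrow0}\frac1{2s}\E_\pi\big[(\varphi(X_s)-\varphi(X_0))^2\big],\qquad\cD:=\{\varphi\in L^2(\pi):\cE(\varphi)<\infty\},
\end{equation}
where the limit is increasing. We denote by $H(f)\in[0,\infty]$ the best constant in \eqref{eq:H}.

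\begin{theorem}\label{thm:rev}
Suppose in addition that $X$ is reversible with respect to $\pi$. Then $K(f)$ is the least constant $K$ such that
\begin{equation}\label{eq:test}
2\pi(f\varphi)^2\leq K\,\pi(\varphi\neq0)\,\cE(\varphi)\qquad\text{for all bounded }\varphi\in\cD,
\end{equation}
and
$$\tfrac19K(f)\leq H(f)\leq K(f).$$
Moreover, for every $\nu\ll\pi$ and all $t,\varepsilon>0$,
\begin{equation}\label{eq:sharp}
\PP_\nu\left(\frac1t\int_0^tf(X_s)\,ds\geq\varepsilon\right)\leq\left\|\frac{d\nu}{d\pi}\right\|_2\exp\left\{-\frac{t\varepsilon^2}{2K(f)}\right\}.
\end{equation}
\end{theorem}

The proof passes between \eqref{eq:form} and \eqref{eq:test} by a continuous version of the truncation method of \cite{M11}. The result is a counterpart of the theorem of \cite{MV05} that needs no doubling property, no Poincar\'e inequality and no locality.

In dimension one the supremum can be computed. Let $X$ be a positive recurrent diffusion on $(l,u)$ with generator $\mu(x)\frac{d}{dx}+\frac12\sigma^2(x)\frac{d^2}{dx^2}$, where $\mu$ and $\sigma>0$ are continuous. Each endpoint is either unattainable or instantaneously reflecting. Let $m$ be the speed density, normalized so that $\pi(dx)=m(x)\,dx$, and let $s=2/(\sigma^2m)$ be the corresponding scale density. Put $F(x):=\int_l^xf\,d\pi$. For an open interval $I\subseteq(l,u)$, define
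$$v(I):=\begin{cases}\displaystyle\min_{c\in\mathbb R}\int_I(F(x)-c)^2s(x)\,dx&\text{if both endpoints of $I$ lie in }(l,u),\\[3mm] \displaystyle\int_IF(x)^2s(x)\,dx&\text{otherwise.}\end{cases}$$

\begin{corollary}\label{cor:1d}
For such a diffusion and every centred $f\in L^1(\pi)$,
\begin{equation}\label{eq:bmo}
K(f)=2\sup_I\frac{v(I)}{\pi(I)}.
\end{equation}
Thus \eqref{eq:H} holds for some $H$ if and only if this supremum is finite, and \eqref{eq:bmo} gives $H(f)$ within a factor of $9$. If $\tau_x$ is the hitting time of $x\in(l,u)$, then for all $t,\varepsilon>0$,
\begin{equation}\label{eq:point}
\PP_x\left(\left|\frac1t\int_0^tf(X_s)\,ds\right|\geq\varepsilon\right)\leq\frac{3}{\PP_\pi(\tau_x\leq t)}\exp\left\{-\frac{t\varepsilon^2}{CK(f)}\right\}.
\end{equation}
\end{corollary}

\begin{rk}[On the martingale method]
The solution $\hat f$ of the Poisson equation has $\hat f'=-Fs$. Choosing $c=0$ in the definition of $v(I)$ gives
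\begin{equation}\label{eq:crude}
K(f)\leq2\sup_x\frac{F(x)^2s(x)}{m(x)}=\sup_x\sigma^2(x)\hat f'(x)^2,
\end{equation}
which is the variance proxy that It\^o's formula provides. It can be larger than $K(f)$ by an arbitrary factor, just as a supremum norm can exceed a BMO norm. For reflecting Brownian motion on $(-1,1)$ and $f(x)=x^{-1}\1_{\{|x|>\eta\}}$ we have $F(x)=\frac12\log(|x|\vee\eta)$. As $\eta\downarrow0$, the right side of \eqref{eq:crude} grows like $\log^2\eta$, while \eqref{eq:bmo} stays bounded.
\end{rk}

We illustrate the results with the two processes considered by \cite{CL19}. The first is the Jacobi diffusion on $(0,1)$, with generator
\begin{equation}\label{eq:jacobi}
(a-bx)\frac{d}{dx}+\frac{\sigma^2}{2}x(1-x)\frac{d^2}{dx^2},\qquad b>a>0,\quad\sigma>0.
\end{equation}
Here we find the admissible power singularities at $0$, and the way in which the best constant for the occupation time of $(0,y)$ depends on $y$.

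\begin{corollary}\label{cor:jacobi}
Let $X$ have generator \eqref{eq:jacobi}, and put $p:=2a/\sigma^2$.
\begin{enumerate}
\item For $0<\gamma<p$, the function $x^{-\gamma}$ satisfies \eqref{eq:H} for some $H$ if and only if $\gamma\leq1/2$.
\item For $0<y\leq1/2$, the best constant in \eqref{eq:H} for $\1_{(0,y)}$ equals $y^{\min(1,2p)}$ up to factors that depend only on $a$, $b$ and $\sigma$.
\end{enumerate}
\end{corollary}

The second is the finite interval analogue of the Ornstein--Uhlenbeck process due to \cite{KS99}. It shows that the factor $2$ in the exponent of \eqref{eq:sharp} cannot be lowered.

\begin{corollary}\label{cor:ks}
Let $X$ be the diffusion on $(-\pi/2,\pi/2)$ with $\mu(x)=-\rho\tan x$ and $\sigma=1$, where $\rho\geq1/2$. Then $H(\tan)=K(\tan)=\rho^{-2}$.
\end{corollary}

Section \ref{sec:proofs} contains the proofs of the two theorems and the three corollaries, in that order.

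\section{Proof of the main results}\label{sec:proofs}

Unless another law is indicated, we work under $\PP_\pi$.

\subsection{Proof of Theorem \ref{thm:main}: sufficiency of the variance condition}

We show that \eqref{it:K} implies \eqref{it:FK} and \eqref{eq:max}. Write $K=K(f)$. We may assume $0<K<\infty$, since $K=0$ forces $A\equiv0$. For an interval $J$ let
$$\omega(J):=\sup_{s,s'\in J}|A_s-A_{s'}|.$$
Let $N_\delta(D,t)$ be the largest number of closed subintervals $J$ of $[0,t]$, with disjoint interiors, such that $X\in D$ a.e.\ on $J$ and $\omega(J)\geq\delta$. It is finite because $A$ is continuous.

The hypothesis controls only the net increment of $A$ over a whole sojourn. The first lemma shows that it also controls the oscillations inside sojourns. The idea is to construct a subset of $D$ whose sojourns detect every oscillation that a martingale does not account for.

\begin{lemma}\label{lem:count}
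For every Borel set $D$ and all $\delta,t>0$, we have $\E N_\delta(D,t)\leq720K\delta^{-2}t\,\pi(D)$.
\end{lemma}

\begin{proof}
Put $\kappa:=\delta/12$ and fix $L,\alpha>0$. Let $\eta$ be a Poisson process of rate $\alpha$, independent of $X$, and enlarge the filtration accordingly. We call the jump times of $\eta$ marks. Define
$$\Gamma_s:=\eta_s+\int_0^s\1_{\{X_r\notin D\}}\,dr,\qquad\zeta_s:=\inf\{r>s:\Gamma_r>\Gamma_s\}.$$
A \emph{cut sojourn} is a maximal open interval on which $\Gamma$ is constant. If $(a,b)$ is one, then $\zeta_s=b$ for $s\in[a,b)$. Let $L'$ be the first mark after $L$. Conditioning on $\eta$ and applying \eqref{eq:K} between consecutive marks, we obtain
\begin{equation}\label{eq:cut}
\E\sum_{\text{cut sojourns }(a,b),\ a<L}(A_b-A_a)^2\leq K\pi(D)\,\E L'=K\pi(D)(L+1/\alpha).
\end{equation}

The process $s\mapsto A_{\zeta_s}$ is c\`adl\`ag. On $[0,L]$ it is dominated by the integrable variable $\int_0^{L'}|f(X_r)|\,dr$, and likewise on any other bounded interval. Hence its optional projection $W_s=\E[A_{\zeta_s}\mid\cF_s]$ is c\`adl\`ag \cite[Theorem VI.47]{DM82}. Put $Z:=W-A$, and let $g(x):=\E_xA_{\zeta_0}$, which is defined for $\pi$-a.e.\ $x$. By the Markov property and Fubini's theorem, almost surely
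\begin{equation}\label{eq:Zg}
Z_s=g(X_s)\quad\text{for a.e. }s.
\end{equation}
Consider a family of intervals that realizes $N_\delta(D,L)$. We divide it into three classes.

\smallskip
\emph{(a) Intervals with a mark in their interior.} Their expected number is at most $\alpha L$. The interior of every other interval of the family lies in a cut sojourn that begins before $L$.

\smallskip
\emph{(b) Other intervals whose interior contains points $s<s'$ with $|W_{s'}-W_s|>\kappa$.} We use the standard jump count for a c\`adl\`ag martingale $\E[\xi\mid\cF_s]$, cf.\ \cite{PX88}. The largest number of disjoint intervals $[s,s']$ across which it changes by at least $\kappa$ has mean at most $4\kappa^{-2}\E\xi^2$. Indeed, stop the martingale each time it has moved by at least $\kappa/2$ from its last stopped value. Each $(s,s']$ contains one of these times, and the stopped increments are orthogonal.

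Fix $r>0$, and let $(a_k,b_k)$ be the successive cut sojourns longer than $r$. Then $a_k+r$ and $b_k$ are stopping times. Put $\xi_k:=(A_{b_k}-A_{a_k})\1_{\{a_k<L\}}$. On the event $\{a_k<L,\ a_k+r\leq s<b_k\}\in\cF_s$ we have $\xi_k=A_{\zeta_s}-A_{a_k}$, and so
$$\E[\xi_k\mid\cF_s]=W_s-A_{a_k}.$$
By right-continuity this holds for all such $s$ simultaneously. Apply the jump count to each $\xi_k$, sum over $k$ using \eqref{eq:cut}, and let $r\downarrow0$. The expected number of intervals in class (b) is then at most $4\kappa^{-2}K\pi(D)(L+1/\alpha)$.

\smallskip
\emph{(c) The remaining intervals.} Define
$$O_j:=(4j\kappa,\,4j\kappa+2\kappa)\quad(j\in\mathbb Z),\qquad D':=\Big\{x\in D:g(x)\notin\bigcup_jO_j\Big\}.$$
We claim that the interior of each interval $J$ of class (c) contains a sojourn $I$ in $D'$ with $|A(I)|\geq\kappa$.

In the interior of $J$, the oscillation of $W$ is at most $\kappa$ and that of $A$ is at least $12\kappa$. Hence $Z$ has jumps of size at most $\kappa$ there, and it takes two values more than $10\kappa$ apart. Two of the intervals $O_j$ lie between these values, and $Z$ cannot jump over either of them. So there are interior points $s_1<s_2$ of $J$ and an index $j$ with $Z_{s_1}\in O_j$ and $Z_{s_2}\in\bigcup_{i\neq j}O_i$. Let
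$$b:=\inf\Big\{s>s_1:Z_s\in\bigcup_{i\neq j}O_i\Big\},\qquad a:=\sup\{s<b:Z_s\in O_j\}.$$
Since $Z$ is right-continuous and the sets $O_i$ are open, every visit of $Z$ to $O_i$ lasts a positive time. It follows that $s_1<a\leq b\leq s_2$, that $Z_{a-}\in\overline{O_j}$, and that $Z_b\in\bigcup_{i\neq j}\overline{O_i}$. Therefore
$$|A_b-A_a|\geq|Z_b-Z_{a-}|-|W_b-W_{a-}|\geq2\kappa-\kappa=\kappa,$$
and in particular $a<b$. On $(a,b)$ the process $Z$ avoids $\bigcup_iO_i$. It spends positive time in that set in every left neighbourhood of $a$ and in every right neighbourhood of $b$. By \eqref{eq:Zg}, $(a,b)$ is a sojourn in $D'$ during $(0,L)$, which proves the claim. The expected number of intervals in class (c) is thus at most $\kappa^{-2}V_L(D')\leq\kappa^{-2}KL\pi(D)$.

\smallskip
Adding the three bounds gives
$$\E N_\delta(D,L)\leq\alpha L+5\kappa^{-2}K\pi(D)(L+1/\alpha).$$
By stationarity, $n\,\E N_\delta(D,t)\leq\E N_\delta(D,nt)$. Take $L=nt$, let $n\to\infty$, and then let $\alpha\downarrow0$.
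\end{proof}

Next we pass from sets to weights that depend on time. The \emph{$\delta$-times} of the path are the stopping times
$$T_0:=0,\qquad T_n:=\inf\{s>T_{n-1}:\omega([T_{n-1},s])=\delta\}.$$

\begin{lemma}\label{lem:weight}
For every bounded Borel function $w:[0,t]\times S\to[0,\infty)$,
$$\E\sum_{n\geq1:\,T_n\leq t}\ \operatorname*{ess\,inf}_{T_{n-1}<s<T_n}w(s,X_s)\leq\frac{2880K}{\delta^2}\int_0^t\pi(w(s,\cdot))\,ds.$$
\end{lemma}

\begin{proof}
Let $\Phi_y$ be the sum on the left, computed for the shifted path $(X_{y+s})_{s\geq0}$. Its mean does not depend on $y$. Extend $w$ by zero to times outside $[0,t]$, and put $\bar w(x):=\int w(s,x)\,ds$. Fix $L>0$. Let $J_1,J_2,\ldots$ be the closed intervals between consecutive $(\delta/2)$-times of the unshifted path that lie in $[0,L+t]$.

Every closed interval $J\subseteq[0,L+t]$ with $\omega(J)\geq\delta$ contains some $J_i$. Otherwise $J$ would be covered by one interval between consecutive $(\delta/2)$-times and a proper initial part of the next, which gives $\omega(J)<\delta$. Intervals with disjoint interiors contain different $J_i$. Hence, for $0\leq y\leq L$,
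$$\Phi_y\leq\sum_i\operatorname*{ess\,inf}_{s\in J_i}w(s-y,X_s).$$
The integral of an essential infimum is at most the essential infimum of the integral, so
$$\int_0^L\Phi_y\,dy\leq\sum_i\operatorname*{ess\,inf}_{s\in J_i}\bar w(X_s)\leq\int_0^\infty N_{\delta/2}(\{\bar w>r\},L+t)\,dr.$$
Lemma \ref{lem:count} gives $L\,\E\Phi_0\leq2880K\delta^{-2}(L+t)\pi(\bar w)$. Let $L\to\infty$.
\end{proof}

The last lemma upgrades this first moment bound to an exponential one. It is based on the classical energy identity for potentials, see \citet[Chapter VI]{DM82}. Put $\lambda:=1/50$ and $q:=1+\lambda$.

\begin{lemma}\label{lem:exp}
If $\delta^2\geq2880Kt$, then the operator that maps $\psi$ to $x\mapsto\E_x[q^{N_\delta(S,t)}\psi(X_t)]$ has norm at most $2$ on $L^2(\pi)$.
\end{lemma}

\begin{proof}
Fix a bounded $\psi\geq0$ and an integer $k$, and put
$$u(s,x):=\E_x\big[q^{N_\delta(S,t-s)\wedge k}\psi(X_{t-s})\big],\qquad0\leq s\leq t.$$
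By monotone convergence it is enough to prove that $\|u(0,\cdot)\|_2\leq2\|\psi\|_2$. All sums below run over the $n\geq1$ with $T_n\leq t$.

Let $R_s:=\#\{n:s<T_n\leq t\}$ and $Y_s:=q^{R_s\wedge k}\psi(X_t)$. The process $Y$ decreases to $Y_t=\psi(X_t)$ by the jumps $\Delta_n:=Y_{T_n-}-Y_{T_n}\in[0,\lambda Y_{T_n}]$. We set $\Delta_n:=0$ if $T_n>t$. Define
$$\beta_n:=\E[\Delta_n\mid\cF_{T_n}],\qquad U:=\psi(X_t)+\sum_n\beta_n,$$
$$M_s:=\E[U\mid\cF_s],\qquad Z_s:=M_s-\sum_{n:\,T_n\leq s}\beta_n,$$
with $M$ c\`adl\`ag. For every stopping time $T\leq t$ we have $Z_T=\E[Y_T\mid\cF_T]$. In particular, $Z$ is bounded and nonnegative, and $\beta_n\leq\lambda Z_{T_n}$.

The interval $[s,t]$ contains at least $R_s-1$ of the intervals $[T_{n-1},T_n]$. Conversely, if $[r,r']\subseteq[s,t]$ and $\omega([r,r'])\geq\delta$, then $(r,r']$ contains some $T_n$. Thus $N_\delta(S,t-s)$, computed for the path shifted by $s$, lies between $R_s-1$ and $R_s$. By the Markov property,
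\begin{equation}\label{eq:uZ}
u(s,X_s)\leq Z_s\leq q\,u(s,X_s)\quad\text{a.s., for each }s\leq t.
\end{equation}
Since $Z\leq M$, this gives
\begin{equation}\label{eq:uU}
\|u(s,\cdot)\|_2^2\leq\E U^2.
\end{equation}
Expanding $U^2$ and conditioning the $n$th term on $\cF_{T_n}$, we get
\begin{equation}\label{eq:energy}
\E U^2=\|\psi\|_2^2+\E\sum_n\beta_n(\beta_n+2Z_{T_n})\leq\|\psi\|_2^2+\lambda(2+\lambda)\,\E\sum_nZ_{T_n}^2.
\end{equation}
The equality also shows that $\E U^2<\infty$, because $\beta_n+2Z_{T_n}$ is bounded and $\E\sum_n\beta_n\leq\E Y_0$.

For $T_{n-1}\leq s<T_n$ we have $Z_{T_n}-Z_s\leq M_{T_n}-M_s$. Hence $Z_{T_n}\leq z_n+z_n'$, where
$$z_n:=\inf_{T_{n-1}\leq s<T_n}Z_s,\qquad z_n':=|M_{T_n}-M_{T_{n-1}}|+\sup_{T_{n-1}\leq s\leq T_n}|M_s-M_{T_{n-1}}|.$$
Doob's inequality and the orthogonality of martingale increments, applied at the times $T_n\wedge t$, give $\E\sum_n(z_n')^2\leq9\,\E U^2$. By \eqref{eq:uZ}, Lemma \ref{lem:weight} with $w=u^2$, and \eqref{eq:uU},
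$$\E\sum_nz_n^2\leq q^2\,\frac{2880K}{\delta^2}\int_0^t\|u(s,\cdot)\|_2^2\,ds\leq q^2\,\E U^2.$$
Minkowski's inequality now yields $\E\sum_nZ_{T_n}^2\leq(q+3)^2\,\E U^2$. Since $\lambda(2+\lambda)(q+3)^2<3/4$, it follows from \eqref{eq:energy} that $\E U^2\leq4\|\psi\|_2^2$. Together with \eqref{eq:uU}, this proves the lemma.
\end{proof}

To conclude, fix $\theta>0$ and put
$$Q_t\psi(x):=\E_x\big[e^{\theta\omega([0,t])}\psi(X_t)\big],\qquad\delta:=\frac{\log q}{\theta},\qquad t_\theta:=\frac{\delta^2}{2880K}.$$
Since $\omega([0,t])\leq\delta(N_\delta(S,t)+1)$, Lemma \ref{lem:exp} gives $\|Q_t\|_2\leq2q\leq3$ for $t\leq t_\theta$. The subadditivity of $\omega$ and the Markov property give $Q_{s+t}\psi\leq Q_sQ_t\psi$ for $\psi\geq0$. Therefore
$$\|Q_t\|_2\leq3^{1+t/t_\theta}=3e^{CK\theta^2t},\qquad t>0.$$
As $|A_t|\leq\omega([0,t])$, this proves item \eqref{it:FK} with $H\leq CK$. By Markov's inequality, the Cauchy--Schwarz inequality and optimization in $\theta$, it also gives
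\begin{equation}\label{eq:osc}
\PP_\nu\big(\omega([0,t])\geq r\big)\leq3\left\|\frac{d\nu}{d\pi}\right\|_2\exp\left\{-\frac{r^2}{CKt}\right\},\qquad r>0,
\end{equation}
which contains \eqref{eq:max}.

\subsection{Proof of Theorem \ref{thm:main}: the remaining implications}

Assume item \eqref{it:FK}. Testing $P_t^{\pm\theta f}$ against $\1_B$ on both sides, we see that the probability in item \eqref{it:loc} is at most
$$\pi(B)\min\big(1,\,6e^{-t\varepsilon^2/2H}\big)\leq2\pi(B)e^{-t\varepsilon^2/6H}.$$
So item \eqref{it:loc} holds with constant $3H$. Next, integrating the tail shows that item \eqref{it:loc} with constant $H$ implies item \eqref{it:four} with constant $4H$.

Finally, assume item \eqref{it:four}, and fix $D$ and $t$. We have to prove that $V_t(D)\leq CHt\pi(D)$.

\smallskip
\emph{Step 1: events before and after an interval.} Let $J=(r,r')$. Let $E^-$ be an event determined by $(X_s)_{s\leq r}$, and $E^+$ an event determined by $(X_s)_{s\geq r'}$. We claim that
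\begin{equation}\label{eq:pastfuture}
\E[A(J)^4;E^-\cap E^+]\leq H^2|J|^2\big(\PP(E^-)+\PP(E^+)\big).
\end{equation}
Write $\PP(E^-\mid X_r)=g_-(X_r)$ and $\PP(E^+\mid X_{r'})=g_+(X_{r'})$, and put $g:=g_-\vee g_+\leq1$. By the Markov property, the left side of \eqref{eq:pastfuture} equals $\E[g_-(X_r)A(J)^4g_+(X_{r'})]$. Moreover,
$$g_-(x)g_+(x')\leq g(x)\wedge g(x')=\int_0^1\1_{\{g(x)>y,\ g(x')>y\}}\,dy.$$
Item \eqref{it:four} with $B=\{g>y\}$ therefore gives the bound $H^2|J|^2\pi(g)$, and \eqref{eq:pastfuture} follows.

For a dyadic subinterval $J=(r,r')$ of $(0,t)$, let $d_-(J)$ be the largest $d\leq r$ such that $X\in D$ a.e.\ on $(r-d,r)$. Let $d_+(J)$ be the largest $d\leq t-r'$ such that $X\in D$ a.e.\ on $(r',r'+d)$. We shall apply \eqref{eq:pastfuture} to the events
$$E^\pm_{J,i}:=\big\{2^i|J|\leq d_\pm(J)<2^{i+1}|J|\big\},\qquad i=0,1,2,\ldots$$
If $E^-_{J,i}$ occurs, then $(r-d_-(J),r)$ is an initial part of a sojourn $I$. For given $I$, $i$ and $|J|$ there are at most $2^i$ such intervals $J$, and there are none unless $2^i|J|\leq|I|$. Summing over the dyadic lengths, we find that their total length is at most $2|I|$. The same argument applies to $E^+_{J,i}$. Since $\E\sum_I|I|\leq t\pi(D)$, we get, for each $i$,
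\begin{equation}\label{eq:pack}
\sum_{J\text{ dyadic}}|J|\,\PP(E^\pm_{J,i})\leq2t\pi(D).
\end{equation}

\smallskip
\emph{Step 2: Whitney decomposition of the sojourns.} A Whitney interval is a maximal dyadic interval whose concentric triple is contained in a sojourn. Up to a countable set, each sojourn $I$ is the disjoint union of its Whitney intervals $J$. For these, $d_\pm(J)$ are the distances from $J$ to the ends of $I$. Both are at least $|J|$, and by maximality one of them is less than $3|J|$. Hence $E^-_{J,i}\cap E^+_{J,j}$ occurs for exactly one pair $(i,j)$, and $\min(i,j)\leq1$. Let $\cW_k$ be the family of Whitney intervals with $\max(i,j)=k$.

If $J\in\cW_k$ lies in $I$, then $2^k|J|\leq|I|\leq6\cdot2^k|J|$. This leaves at most three possible lengths for $J$. For each length there are at most two Whitney intervals near each end of $I$. So $I$ contains at most $12$ members of $\cW_k$, and
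$$\E\sum_{J\in\cW_k}|J|\leq12\cdot2^{-k}t\pi(D).$$
At most four pairs $(i,j)$ correspond to a given $k$, so \eqref{eq:pastfuture} and \eqref{eq:pack} give
$$\E\sum_{J\in\cW_k}\frac{A(J)^4}{|J|}\leq16H^2t\pi(D).$$
By the Cauchy--Schwarz inequality, $\E\sum_{J\in\cW_k}A(J)^2\leq14\cdot2^{-k/2}Ht\pi(D)$. Since $A(I)=\sum_k\sum_{J\in\cW_k,\,J\subseteq I}A(J)$, Minkowski's inequality yields
$$V_t(D)^{1/2}\leq\sum_{k\geq0}\Big(12\,\E\sum_{J\in\cW_k}A(J)^2\Big)^{1/2}\leq C\big(Ht\pi(D)\big)^{1/2}.$$
This completes the proof of Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:rev}}

We use the monotone convergence theorem for forms \citep{S78}. It states that if closed symmetric forms, bounded below, increase pointwise, then the limit is closed on the domain where it is finite. Moreover, at positive times their semigroups converge strongly to the semigroup of the limit form, extended by zero on the orthogonal complement of its domain. Let $\widetilde K$ denote the least constant in \eqref{eq:test}.

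\smallskip
\emph{Step 1: $\widetilde K=K(f)$.} Apply the convergence theorem to the forms $\cE(\varphi)+n\pi(\1_{D^c}\varphi^2)$. By the Feynman--Kac formula, it shows that $P^D$ is the semigroup of the restriction of $\cE$ to
$$\cD_D:=\{\varphi\in\cD:\varphi=0\text{ a.e. on }D^c\}.$$

Let $\varphi\in\cD$ be bounded and let $D=\{\varphi\neq0\}$. For $\beta>\alpha>0$ put $\varphi_\beta:=\beta G^D_\beta\varphi$ and $g:=\beta\varphi-(\beta-\alpha)\varphi_\beta$. Then $g$ is bounded, and $G_\alpha^Dg=\varphi_\beta$ by the resolvent identity. Thus
$$\pi(gG_\alpha^Dg)=\cE(\varphi_\beta)+\alpha\|\varphi_\beta\|_2^2\leq\cE(\varphi)+\alpha\|\varphi\|_2^2.$$
The bilinear version of \eqref{eq:green}, valid for integrable $f$ and bounded $g$, reads
$$2\pi(fG_\alpha^Dg)=\alpha^2\int_0^\infty e^{-\alpha t}\,\E\sum_IA(I)\int_Ig(X_s)\,ds\,dt.$$
By the Cauchy--Schwarz inequality,
$$4\pi(f\varphi_\beta)^2\leq K(f)\pi(D)\cdot2\big(\cE(\varphi)+\alpha\|\varphi\|_2^2\big).$$
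As $\beta\to\infty$, the functions $\varphi_\beta$ stay bounded and converge to $\varphi$ in $L^2(\pi)$. Letting $\beta\to\infty$ and then $\alpha\downarrow0$ proves $\widetilde K\leq K(f)$.

Conversely, suppose that $\widetilde K<\infty$, and fix $D$. Put $c:=\widetilde K\pi(D)/2$ and $f_r:=P_r^Df$ for $r>0$. For bounded $\psi$, the function $P_r^D\psi$ is a bounded element of $\cD_D$, so
$$\pi(f_r\psi)^2=\pi(fP_r^D\psi)^2\leq c\,\cE(P_r^D\psi).$$
The right side is at most $c\|\psi\|_2^2/r$, so $f_r\in L^2(\pi)$. If $\psi\in\cD_D$, the right side is also at most $c\,\cE(\psi)$. By truncation, $\pi(f_r\psi)^2\leq c\,\cE(\psi)$ for all $\psi\in\cD_D$. Choosing $\psi=G_\alpha^Df_r$ gives $\pi(f_rG_\alpha^Df_r)\leq c$ for all $\alpha>0$. Since $\pi(f_rP_s^Df_r)\geq0$, formula \eqref{eq:green} shows that
\begin{equation}\label{eq:fr}
\E\sum_I\Big(\int_If_r(X_s)\,ds\Big)^2\leq2ct.
\end{equation}
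Let $e_D:=\lim_{r\downarrow0}P_r^D1$. Right-continuity and stationarity give $f(X_r)\to f(X_0)$ in $L^1(\PP_\pi)$, so $f_r\to e_Df$ in $L^1(\pi)$. In the same way, letting $r\downarrow0$ in $P_{2r}^D1=P_r^DP_r^D1$ gives $e_D=e_D^2$ a.e. Consequently,
$$\E\sum_I\int_I|f_r-f|(X_s)\,ds\leq t\,\pi\big(e_D|f_r-f|\big)\longrightarrow0.$$
Fatou's lemma along a subsequence in \eqref{eq:fr} gives $V_t(D)\leq2ct$. Hence $K(f)\leq\widetilde K$.

\smallskip
\emph{Step 2: the upper bound.} Let $K=K(f)<\infty$, and let $h\in\cD$ be bounded. Put $\varphi_r:=\log_+(h^2/r)$ for $r>0$. Then
$$\int_0^\infty\varphi_r\,dr=h^2,\qquad\int_0^\infty\pi(\varphi_r\neq0)\,dr=\pi(h^2),\qquad\int_0^\infty\cE(\varphi_r)\,dr\leq4\cE(h).$$
The last bound follows from \eqref{eq:dir}, because for $a\geq b\geq0$,
$$\int_0^\infty\Big(\log_+\frac{a^2}{r}-\log_+\frac{b^2}{r}\Big)^2dr=2\Big(a^2-b^2-2b^2\log\frac ab\Big)\leq4(a-b)^2.$$
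With $y=a/b\geq1$, this inequality reads $y^2-4y+3+2\log y\geq0$. It holds because the left side vanishes at $1$ and has derivative $2(y-1)^2/y$.

Apply \eqref{eq:test} to each $\varphi_r$, integrate in $r$, and use the Cauchy--Schwarz inequality. This gives \eqref{eq:form} with $H=K$, and therefore
\begin{equation}\label{eq:ground}
\theta\pi(fh^2)\leq\cE(h)+\tfrac12K\theta^2\pi(h^2),\qquad\theta\in\mathbb R.
\end{equation}
We finish as in \cite{Wu00}. Let $\theta>0$ and $f_{n,k}:=(f\wedge n)\vee(-k)$. As $k\to\infty$, the forms $\cE(h)-\theta\pi(f_{n,k}h^2)$ increase to $\cE(h)-\theta\pi((f\wedge n)h^2)$. By \eqref{eq:ground} and truncation of $h$, the limit is at least $-\frac12K\theta^2\pi(h^2)$. The convergence theorem gives $\|P_t^{\theta(f\wedge n)}\|_2\leq e^{K\theta^2t/2}$, and monotone convergence in $n$ gives the same bound for $P_t^{\theta f}$. Markov's inequality with $\theta=\varepsilon/K$ now proves \eqref{eq:sharp}. Applying it to $\pm f$ gives $H(f)\leq K(f)$.

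\smallskip
\emph{Step 3: the lower bound.} Assume \eqref{eq:H}. Integrating the tail gives
$$\E e^{\theta A_t}\leq C\big(1+|\theta|\sqrt{Ht}\big)e^{H\theta^2t/2}.$$
Let $h\in\cD$ be bounded with $\pi(h^2)=1$, and let $\theta>0$. Jensen's inequality for the spectral measure of $h$ yields
$$\exp\big\{t\big(\theta\pi(f_{n,k}h^2)-\cE(h)\big)\big\}\leq\pi\big(hP_t^{\theta f_{n,k}}h\big)\leq\|h\|_\infty^2\,\E e^{\theta\int_0^tf_{n,k}(X_s)\,ds}.$$
Let $k\to\infty$, then $n\to\infty$, and then $t\to\infty$. We obtain $\theta\pi(fh^2)\leq\cE(h)+H\theta^2/2$. The same holds for $-f$, and optimizing in $\theta$ gives \eqref{eq:form}.

Now let $\chi(y):=y^2e^{-y}$. Direct integration gives
$$\int_0^\infty\frac{\chi(y)^2}{y^2}\,dy=\frac14,\qquad\int_0^\infty\frac{\chi(y)^2}{y}\,dy=\int_0^\infty\frac{\chi'(y)^2}{y}\,dy=\frac38.$$
For a bounded $\varphi\in\cD$ with $\varphi\geq0$, put $h_r:=\chi(\varphi/r)$. Then
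$$\int_0^\infty h_r^2\,dr=\frac\varphi4,\qquad\int_0^\infty\pi(h_r^2)\,\frac{dr}r=\frac38\pi(\varphi\neq0),\qquad\int_0^\infty\cE(h_r)\,r\,dr\leq\frac38\cE(\varphi).$$
For the last bound, integrate $r^2(\chi(a/r)-\chi(b/r))^2\leq(a-b)\int_b^a\chi'(y/r)^2\,dy$ against $dr/r$ and use \eqref{eq:dir}. Applying \eqref{eq:form} to each $h_r$ and integrating, we get
$$\tfrac14|\pi(f\varphi)|\leq\tfrac38\big(2H\pi(\varphi\neq0)\cE(\varphi)\big)^{1/2}.$$
This is \eqref{eq:test} with $K=9H$. For a signed $\varphi$, apply it to $\varphi_+$ and $\varphi_-$, and use the Cauchy--Schwarz inequality together with $\cE(\varphi_+)+\cE(\varphi_-)\leq\cE(\varphi)$. Hence $K(f)\leq9H(f)$.\qed

\subsection{Proof of Corollary \ref{cor:1d}}

The diffusion is reversible, and $\cD$ consists of the locally absolutely continuous $\varphi\in L^2(\pi)$ for which $\cE(\varphi)=\int(\varphi')^2/s\,dx$ is finite, see \citet[Section 2.2.3]{CF12}. Let $v^*:=\sup_Iv(I)/\pi(I)$.

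Let $\varphi\in\cD$ be bounded, and let $I$ be a component of the open set $\{\varphi\neq0\}$. Let $c$ be the minimizer in the definition of $v(I)$ if both endpoints of $I$ lie in $(l,u)$, and let $c=0$ otherwise. The product $(F-c)\varphi$ tends to zero at both ends of $I$, since $\varphi$ vanishes at an interior endpoint and $F$ tends to zero at $l$ and $u$. Integration by parts gives
$$\Big|\int_If\varphi\,d\pi\Big|=\Big|\int_I(F-c)\varphi'\,dx\Big|\leq\big(v^*\pi(I)\big)^{1/2}\Big(\int_I\frac{(\varphi')^2}{s}\,dx\Big)^{1/2}.$$
Summing over the components yields \eqref{eq:test} with $K=2v^*$.

For the reverse inequality, first let $I$ have both endpoints in $(l,u)$. The minimizer $c$ satisfies $\int_I(F-c)s\,dx=0$. So there is a bounded $\varphi\in\cD$, vanishing outside $I$, with $\varphi'=-(F-c)s\1_I$. For this function $\pi(f\varphi)=\cE(\varphi)=v(I)$, and \eqref{eq:test} gives $2v(I)\leq K(f)\pi(I)$.

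If instead $I$ has $l$ or $u$ as an endpoint, take a compact interval $J\subset I$ and let $\varphi'=-Fs\1_J$. Choose the additive constant so that $\varphi$ vanishes outside $I$. The same computation gives $2\int_JF^2s\,dx\leq K(f)\pi(I)$, and we let $J\uparrow I$. This proves \eqref{eq:bmo}.

Finally, the strong Markov property at $\tau_x$ gives
$$\PP_\pi(\tau_x\leq t)\,\PP_x(|A_t|\geq t\varepsilon)\leq\PP_\pi\big(\omega([0,2t])\geq t\varepsilon\big),$$
so \eqref{eq:point} follows from \eqref{eq:osc}.\qed

\subsection{Proof of Corollary \ref{cor:jacobi}}

Let $p':=2(b-a)/\sigma^2$. Up to constant factors, $m(x)=x^{p-1}(1-x)^{p'-1}$ and $s(x)=x^{-p}(1-x)^{-p'}$. Put $w:=F^2s/m$. By \eqref{eq:crude} and \eqref{eq:bmo}, $K(f)/2$ is at most $\sup w$, and it is at least the $\pi$-average of $w$ over any interval with endpoint $0$ or $1$.

For the centred version of $x^{-\gamma}$ we have $w(x)\asymp x^{1-2\gamma}$ near $0$ and $w(x)=O(1-x)$ near $1$. If $\gamma\leq1/2$, then $w$ is bounded. If $\gamma>1/2$, its averages over $(0,y)$ are unbounded as $y\downarrow0$.

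For the centred version of $\1_{(0,y)}$ we have $F(x)=\pi((0,x\wedge y))\,\pi((x\vee y,1))$. Hence, uniformly in $y\leq1/2$,
$$w(x)\asymp x\quad(x\leq y),\qquad w(x)\asymp y^{2p}x^{1-2p}(1-x)\quad(x\geq y).$$
Thus $\sup w=O(y\vee y^{2p})$, while the averages of $w$ over $(0,y)$ and $(1/2,1)$ are of order $y$ and $y^{2p}$ respectively. Both assertions now follow from Theorem \ref{thm:rev}.\qed

\subsection{Proof of Corollary \ref{cor:ks}}

Here $m$ is proportional to $\cos^{2\rho}x$ and $s=2/m$. Since $m'=-2\rho\,m\tan x$, we have $F=-m/(2\rho)$, so $F^2s/m$ is identically $1/(2\rho^2)$. By \eqref{eq:bmo} and Theorem \ref{thm:rev}, $H(\tan)\leq K(\tan)=\rho^{-2}$. On the other hand, the stochastic differential equation of $X$ shows that $\rho A_t$ differs from a standard Brownian motion by the bounded quantity $X_0-X_t$. Hence $t^{-1}\log\PP_\pi(|A_t|\geq t\varepsilon)\to-\rho^2\varepsilon^2/2$ as $t\to\infty$, and so $H(\tan)\geq\rho^{-2}$.\qed

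\end{document}
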